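# A sharp strengthening of logarithmic concavity for measures with self-concordant potential

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In probabilistic constrained programming one minimizes a convex cost subject to a requirement

$$h(x)=P\{g_1(x,\xi)\ge 0,\dots,g_s(x,\xi)\ge 0\}\ge p, \tag{1.1}$$

where the $g_i$ are concave and $\xi$ is a random vector in $R^n$. To show that such problems are convex, Prékopa [19, Theorem 2] proved that

$$P\{\lambda A+(1-\lambda)B\}\ge P\{A\}^{\lambda}P\{B\}^{1-\lambda}\qquad(0<\lambda<1) \tag{1.2}$$

for convex sets $A,B$ and for a class of densities which includes every $e^{-V}$ with $V$ convex. His examples were the normal, Wishart, multivariate beta and Dirichlet distributions.

Without a further hypothesis (1.2) cannot be improved, because it is an equality for the exponential distribution and the half-lines $[u,\infty)$, $u\ge0$. We find the best possible inequality under a local, affinely invariant condition on $V$. All four examples satisfy this condition, except at the endpoints of their ranges of logarithmic concavity.

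Let $k>1$ be real and let $\Omega\subset R^n$ be open and convex. We say that $V$ *satisfies* $(S_k)$ if it is a convex $C^3$ function on $\Omega$, tends to $+\infty$ at each boundary point of $\Omega$, and

$$|D^3V(x)[y,y,y]|\le \frac{2}{\sqrt{k-1}}\,\bigl(D^2V(x)[y,y]\bigr)^{3/2}\qquad(x\in\Omega,\ y\in R^n). \tag{1.3}$$

In other words, $V/(k-1)$ is self-concordant in the sense of Nesterov and Nemirovskii [17]. Put

$$\gamma(u)=\frac{u^{k-1}e^{-u}}{\Gamma(k)},\qquad T(u)=\int_u^\infty\gamma(t)\,dt ,$$

let $\tau:[0,1]\to[0,\infty]$ be the inverse of the decreasing function $T$, and define the mean

$$M_\lambda(p,q)=T\bigl(\lambda\tau(p)+(1-\lambda)\tau(q)\bigr).$$

Our main result is Theorem 3. It states that if $P$ has density $e^{-V}$ on $\Omega$ and $V$ satisfies $(S_k)$, then

$$P\{\lambda A+(1-\lambda)B\}\ge M_\lambda(P\{A\},P\{B\})\qquad(0<\lambda<1) \tag{1.4}$$

for all convex $A,B$. In fact only the set of larger measure has to be convex. A probability measure for which (1.4) holds for all convex sets will be called *gamma concave of order* $k$.

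The mean in (1.4) does not depend on $n$, and it is optimal under $(S_k)$ for every $n$ and $k$. It is strictly larger than the geometric mean whenever the two probabilities are positive and different. At the formal endpoint $k=1$ we have $T(u)=e^{-u}$, and (1.4) becomes (1.2). Theorem 5 is a converse: a $C^3$ function $U$ with positive definite Hessian, tending to $+\infty$ at the boundary, is self-concordant exactly when the linear tilts of $e^{-\beta U}$ are gamma concave of order $\beta+1$ for all $\beta>0$.

Inequality (1.2) was extended to measurable sets in [15], [20]. The geometric mean can be replaced by a power mean if a power of the density is concave [1], [3], or under symmetry assumptions on the measure and the sets (see [6], [9], and the preprint [18] on the logarithmic Brunn–Minkowski conjecture). Power mean inequalities can be stronger than (1.4) for small sets, but to first order they gain nothing for probabilities near 1, which are the relevant ones in (1.1). If $P\{A\}=1-\varepsilon$ and $P\{B\}=1-\delta$ with $\varepsilon,\delta\to0$, a fixed power mean bounds the measure of the complement of $\lambda A+(1-\lambda)B$ by a quantity asymptotic to $\lambda\varepsilon+(1-\lambda)\delta$. The bound from (1.4) is asymptotic to

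$$\bigl(\lambda\varepsilon^{1/k}+(1-\lambda)\delta^{1/k}\bigr)^k .$$

The closest earlier result is Ehrhard's inequality [7] for Gaussian measures, in which the normal tail takes the place of $T$. Latała [13] removed the convexity of one set, and Borell [2] that of both. Ivanisvili [11] showed, under regularity assumptions, that among even measures on the line only the Gaussian ones satisfy its functional form with their own distribution function. Byczkowski, Małecki and Żak [5] obtained Ehrhard-type inequalities for certain rotationally invariant measures. Condition $(S_k)$ involves no symmetry or product structure, and Ehrhard's theorem for convex sets is the limit $k\to\infty$ of (1.4). We do not know whether (1.4) holds for two arbitrary Borel sets.

The proof has two ingredients. The first, in Section 2, reduces the problem to chords of $\Omega$. It is a relative of the localization lemma of Lovász and Simonovits [16]. Their needles are arbitrary segments, on which (1.4) fails, whereas ours are entire chords with Gaussian weights. The perturbation we use is one step of Eldan's stochastic localization [8]. That this process leads to dimension one when a single integral is held fixed is known; see [12, Section 4.2]. In place of the process we use an extremal argument, in the spirit of Fradelizi and Guédon [10]. The second ingredient, in Section 3, is a comparison with the gamma density on a line. Section 4 contains the main theorems, Section 5 the examples, and Section 6 the consequences for (1.1).

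**2. A localization theorem.** Let $f$ be a positive continuous probability density on an open convex set $\Omega\subset R^n$, with finite fourth moment, and let $P$ be the corresponding measure. Denote by $\mathcal F$ the family of all probability measures

$$d\mu=1_\Omega\, f e^{-Q}\,d\sigma_E . \tag{2.1}$$

Here $E$ is an affine subspace meeting $\Omega$, $\sigma_E$ is Lebesgue measure on $E$ (the unit mass if $E$ is a point), and $Q$ is a convex polynomial of degree at most two on $E$. We call $\mu$ a *needle* if $\dim E\le1$.

**Theorem 1.** *Let $H:[0,1]^2\to R$ have the following properties.*

(i) *$H$ is continuous and non-decreasing in each variable.*

(ii) *Its restrictions to the open square and to each of the four open sides are locally Lipschitz.*

(iii) *For each $z\in(0,1)^2$ there is a vector $e\ne0$ such that*

$$\liminf_{t\to0}\ t^{-2}\,[H(z+te)+H(z-te)-2H(z)]\ge0 .$$

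*Let $A,B\subset R^n$ be closed and let $C\subset R^n$ be open. If $\mu\{C\}\ge H(\mu\{A\},\mu\{B\})$ for every needle $\mu$, then $P\{C\}\ge H(P\{A\},P\{B\})$.*

We need a closure property of $\mathcal F$.

**Lemma 1.** *If $\mu_j\in\mathcal F$ converge weakly to $\mu$ and $\mu\{\Omega\}=1$, then $\mu\in\mathcal F$.*

**Proof.** Write $\mu_j=1_\Omega f\nu_j$, where $\nu_j=e^{-Q_j}\sigma_{E_j}$ is regarded as a measure on all of $R^n$. For continuous $\varphi$ with compact support in $\Omega$ we have

$$\int\varphi\,d\nu_j\to\int\frac{\varphi}{f}\,d\mu . \tag{2.2}$$

We may assume that $0\in\Omega$ belongs to the support of $\mu$. Let $K$ be an open ball about $0$, of radius $\delta$, such that the closure of $2K$ lies in $\Omega$. By (2.2) there are constants $0<c_1\le c_2$ with $\nu_j\{K\}\ge c_1$ and $\nu_j\{2K\}\le c_2$ for large $j$.

The function $\phi_j(x)=\nu_j\{x+K\}$ is logarithmic concave, by (1.2) applied in $E_j$ (finiteness of the total mass is not needed there). Since $\phi_j(0)\ge c_1$ and $\phi_j(x)\le c_2$ for $|x|\le\delta$, logarithmic concavity along rays gives

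$$\phi_j(x)\le c_2\,(c_2/c_1)^{|x|/\delta}\qquad(x\in R^n).$$

Cover $R^n$ by the translates of $K$ along a sufficiently fine lattice. We see that the measures $e^{-|x|^2/2}\nu_j$ have uniformly small tails, and that their total masses are bounded away from $0$ and $\infty$.

Each of these measures is a multiple of a possibly degenerate normal distribution with covariance matrix at most the identity. Hence a subsequence converges weakly to a positive multiple $\eta$ of such a distribution. If $E$ is the support of $\eta$, the bound on the covariance shows that $e^{|x|^2/2}\eta=e^{-Q}\sigma_E$ with $Q$ convex and of degree at most two. By (2.2), $\mu$ is given by (2.1). ∎

**Proof of Theorem 1.** Choose increasing compact sets $K_j\subset\Omega$ whose interiors exhaust $\Omega$, with $P\{K_j\}\ge1-2^{-j}$. Choose continuous functions $0\le\varphi_j\le1$ with compact support in $\Omega$ and equal to $1$ on $K_j$. Put

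$$W(x)=|x|^4+\sum_{j=1}^\infty(1-\varphi_j(x)).$$

Then $\int W\,dP<\infty$, and the sets $\{W\le c\}$ are compact subsets of $\Omega$.

Write $\Delta(\mu)=H(\mu\{A\},\mu\{B\})-\mu\{C\}$ and suppose that $\Delta(P)>0$. For $\mu\in\mathcal F$ with $\int W\,d\mu<\infty$, let $b(\mu)$ be the barycenter of $\mu$ and put

$$J(\mu)=\Delta(\mu)+\varepsilon|b(\mu)|^2-\varepsilon\int W\,d\mu .$$

We fix $\varepsilon>0$ so small that $J(P)>\varepsilon$. Since $|b(\mu)|^2\le(\int W\,d\mu)^{1/2}$,

$$J(\mu)\le \Delta(\mu)+\frac\varepsilon2-\frac\varepsilon2\int W\,d\mu . \tag{2.3}$$

Thus $\int W\,d\mu$ is bounded along a maximizing sequence for $J$. A subsequence converges weakly to a probability measure carried by $\Omega$, which belongs to $\mathcal F$ by Lemma 1. The barycenters converge because the fourth moments are bounded. The integral of $W$ is lower semicontinuous. The functional $\Delta$ is upper semicontinuous by (i), since $A,B$ are closed and $C$ is open. Therefore $J$ attains its maximum at some $\mu\in\mathcal F$.

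By (2.3), $\Delta(\mu)>0$. So $\mu$ is not a needle, and its subspace $E$ has dimension at least two. Put $z=(\mu\{A\},\mu\{B\})$. For a vector $\theta$ parallel to $E$ let

$$\ell(x)=\theta\cdot(x-b(\mu)),\qquad L\theta=\Bigl(\int_A\ell\,d\mu,\ \int_B\ell\,d\mu\Bigr).$$

The map $L$ is linear. If $z$ lies in the open square, choose $\theta\neq0$ so that $L\theta$ is a multiple, possibly zero, of the vector $e$ in (iii). Otherwise one coordinate of $z$ is $0$ or $1$, and the same coordinate of $L$ vanishes identically; in this case choose $\theta\ne0$ with $L\theta=0$. Each choice imposes at most one linear condition on $\theta$, so it is possible.

Consider the probability measures

$$d\mu_t=Z_t^{-1}e^{t\ell-t^2\ell^2/2}\,d\mu ,$$

which belong to $\mathcal F$. We have $|e^{s-s^2/2}-1-s|\le c|s|^3$ for all real $s$, with an absolute constant $c$. As $\mu$ has a finite fourth moment, it follows that $Z_t=1+O(|t|^3)$ and

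$$\mu_t\{S\}=\mu\{S\}+t\int_S\ell\,d\mu+O(|t|^3),\qquad b(\mu_t)=b(\mu)+t\Sigma\theta+O(|t|^3). \tag{2.4}$$

Here $S$ is any Borel set and $\Sigma$ is the covariance matrix of $\mu$.

A coordinate of $z$ equal to $0$ or $1$ does not change when $\mu$ is replaced by $\mu_t$. Hence (2.4), (ii) and (iii) give in all cases

$$\Delta(\mu_t)+\Delta(\mu_{-t})-2\Delta(\mu)\ge -o(t^2).$$

From $\cosh s\le e^{s^2/2}$ we also obtain

$$\int W\,d\mu_t+\int W\,d\mu_{-t}\le 2\int W\,d\mu+O(|t|^3).$$

Consequently

$$J(\mu_t)+J(\mu_{-t})-2J(\mu)\ge2\varepsilon t^2|\Sigma\theta|^2-o(t^2).$$

Since $\theta\cdot\Sigma\theta=\int\ell^2\,d\mu>0$, the right side is positive for small $t\neq0$. This contradicts the maximality of $J(\mu)$. ∎

**3. An inequality on the line.** From now on $m=k-1$. The formula

$$\frac{T(u)}{\gamma(u)}=\int_0^\infty\Bigl(1+\frac su\Bigr)^me^{-s}\,ds \tag{3.1}$$

shows that $\gamma/T$ is strictly increasing, so $T$ is strictly logarithmic concave. We shall work with

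$$H_\lambda(p,q)=M_\lambda(\min(p,q),\,q). \tag{3.2}$$

**Theorem 2.** *Let $\mu$ be a probability measure with density $f=e^{-V}$ on an open interval $I$, where $V$ satisfies $(S_k)$. If $A\subset I$ is compact and $B\subset I$ is a compact interval, then*

$$\mu\{\lambda A+(1-\lambda)B\}\ge H_\lambda(\mu\{A\},\mu\{B\})\qquad(0<\lambda<1).$$

We first observe that $V''>0$. If $V''$ vanished at one point, it would vanish identically by (1.3) and Gronwall's inequality. An affine function cannot tend to $+\infty$ at a finite endpoint, so we would have $I=R$, and $f$ would not be integrable.

Next, $V\to+\infty$ at both ends of $I$; at an infinite end this follows from convexity and integrability. Hence $V'$ has exactly one zero $x_0$. Let $F$ be the distribution function of $\mu$, and put

$$\rho(x)=\sqrt{m/V''(x)},\qquad N(x)=\rho(x)V'(x).$$

Condition (1.3) says precisely that $|\rho'|\le1$. The following lemma is obtained by integrating the standard bounds for a self-concordant function (cf. [17]).

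**Lemma 2.** *For every $x\in I$ we have $N(x)\ge m-\tau(F(x))$.*

**Proof.** Fix $x$, and write $\rho_0=\rho(x)$ and $u=m-N(x)$. We must show that $\tau(F(x))\ge u$, so we may assume $u>0$. For $s<\rho_0$ put

$$t=u\Bigl(1-\frac s{\rho_0}\Bigr),\qquad \widetilde V(s)=V(x)+t-u-m\log\frac tu .$$

Then

$$\widetilde V(0)=V(x),\qquad \widetilde V'(0)=V'(x),\qquad \widetilde V''(s)=\frac m{(\rho_0-s)^2},\qquad e^{-\widetilde V(s)}=f(x)\frac{\gamma(t)}{\gamma(u)}.$$

As long as $x+s\in I$, we have $\rho(x+s)\le\rho_0-s$ for $s\le0$ and $\rho(x+s)\ge\rho_0-s$ for $s\ge0$. Since $V''=m/\rho^2$, two integrations give

$$V(x+s)\ge\widetilde V(s)\quad(s\le0),\qquad V(x+s)\le\widetilde V(s)\quad(0\le s<\rho_0).$$

The second inequality and the boundary condition on $V$ imply $[x,x+\rho_0)\subset I$. Integrating the densities, we obtain

$$F(x)\le\kappa\,T(u),\qquad 1-F(x)\ge\kappa\,(1-T(u)),\qquad\text{where }\kappa=\frac{\rho_0f(x)}{u\gamma(u)} .$$

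Dividing the first inequality by the second gives $F(x)\le T(u)$, as required. ∎

**Lemma 3.** *The function $\tau(F(b)-F(a))$ is convex on $\{(a,b)\in I^2: a<b\}$.*

**Proof.** For $x\neq x_0$ put $R(x)=f(x)^2/f'(x)=-f(x)/V'(x)$. This function is positive to the left of $x_0$, negative to the right, and tends to $0$ at both ends of $I$. Its derivative is

$$R'(x)=f(x)\Bigl(1+\frac m{N(x)^2}\Bigr). \tag{3.3}$$

Let $p_*=T(m)$. For $p\in(0,1)$, $p\ne p_*$, put $r(p)=u\gamma(u)/(u-m)$, where $u=\tau(p)$. Differentiation gives

$$r'(p)=1+\frac m{(m-\tau(p))^2}. \tag{3.4}$$

On $(0,p_*)$ the function $r$ is positive, $r'$ increases, and $r(0+)=0$. On $(p_*,1)$ the function $r$ is negative, $r'$ decreases, and $r(1-)=0$.

Let $(a,b)$ move with constant velocity $(\dot a,\dot b)$, and put

$$p=F(b)-F(a),\qquad u=\tau(p),\qquad X=f(a)\dot a,\qquad Y=f(b)\dot b .$$

We have to prove $\ddot u\ge0$. By continuity we may assume $a\ne x_0$, $b\ne x_0$ and $p\ne p_*$. Differentiating $p=T(u)$ twice gives $\gamma(u)\ddot u=\dot p^2/r(p)-\ddot p$. Thus the assertion is

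$$\frac{Y^2}{R(b)}-\frac{X^2}{R(a)}\le\frac{(Y-X)^2}{r(p)} . \tag{3.5}$$

Suppose first that $b<x_0$. For $x\le b$ we have $N(x)<0$, so Lemma 2 gives $\tau(F(x))-m\ge|N(x)|>0$. Hence $F(x)<p_*$, and $R'(x)\ge f(x)r'(F(x))$ by (3.3) and (3.4). As $r'$ increases on $(0,p_*)$,

$$R(b)-R(a)\ge\int_{F(a)}^{F(b)}r'(s)\,ds\ge\int_0^pr'(s)\,ds=r(p)>0 .$$

The Cauchy–Schwarz inequality now yields

$$\frac{Y^2}{R(b)}\le\frac{Y^2}{R(a)+r(p)}\le\frac{X^2}{R(a)}+\frac{(Y-X)^2}{r(p)},$$

which is (3.5). The case $a>x_0$ follows by the reflection $x\mapsto-x$, which preserves $(S_k)$.

Suppose next that $a<x_0<b$. By the Cauchy–Schwarz inequality, the left side of (3.5) is at most

$$-\frac{(Y-X)^2}{R(a)+|R(b)|}.$$

This settles the case $p<p_*$. For $p>p_*$ it remains to show that $R(a)+|R(b)|\le|r(p)|$.

If $x\ge b$, then $F(x)>p_*$, and Lemma 2 gives $N(x)\ge m-\tau(F(x))>0$. Therefore $R'(x)\le f(x)r'(F(x))$. Integrating from $b$ to the right end of $I$, we get

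$$|R(b)|\le\int_{F(b)}^1r'(s)\,ds .$$

By reflection, and because $r'$ decreases on $(p_*,1)$,

$$R(a)\le\int_{1-F(a)}^1r'(s)\,ds\le\int_p^{F(b)}r'(s)\,ds ;$$

the last two intervals of integration both have length $F(a)$. Adding the two bounds gives $R(a)+|R(b)|\le\int_p^1r'(s)\,ds=|r(p)|$. ∎

**Proof of Theorem 2.** We may assume that $A$ and $B$ have positive measure. Fix $q=\mu\{B\}$ and write $G_\lambda(p)=H_\lambda(p,q)$. These functions are non-decreasing, and $G_\lambda\circ G_s=G_{\lambda s}$.

For $0<p<q$, put $u=\tau(p)$ and $w=\lambda u+(1-\lambda)\tau(q)$. Then $w\le u$, and (3.1) gives

$$\frac{d\log G_\lambda(p)}{d\log p}=\lambda\,\frac{\gamma(w)/T(w)}{\gamma(u)/T(u)}\le1 .$$

For $p\ge q$ the function $G_\lambda$ is constant. Hence $G_\lambda(p)/p$ is non-increasing, and so $G_\lambda$ is subadditive.

Replacing $A$ by its closed $\delta$-neighbourhood and letting $\delta\downarrow0$, we may assume that $A$ is a union of disjoint non-degenerate compact intervals $A_1,\dots,A_j$. We use induction on $j$, for all $\lambda$ simultaneously. By Lemma 3,

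$$\mu\{\lambda A_i+(1-\lambda)B\}\ge M_\lambda(\mu\{A_i\},q)\ge G_\lambda(\mu\{A_i\}).$$

If the intervals $\lambda A_i+(1-\lambda)B$ have disjoint interiors, the theorem follows by subadditivity. This covers $j=1$.

Otherwise there is a largest $s\in(\lambda,1)$ for which two of the intervals $sA_i+(1-s)B$ meet. For this $s$ the interiors are still disjoint. So the set $A'=sA+(1-s)B$ satisfies $\mu\{A'\}\ge G_s(\mu\{A\})$, and it has fewer than $j$ components. Since $B$ is convex,

$$\lambda A+(1-\lambda)B=\frac\lambda sA'+\Bigl(1-\frac\lambda s\Bigr)B .$$

By the induction hypothesis, the measure of this set is at least $G_{\lambda/s}(G_s(\mu\{A\}))=G_\lambda(\mu\{A\})$. ∎

**4. The main theorems.** We now combine the two preceding sections.

**Theorem 3.** *Let $k>1$, and let $P$ be a probability measure with density $e^{-V}$ on an open convex set $\Omega\subset R^n$, where $V$ satisfies $(S_k)$. Let $B$ be convex, and let $A$ be a Lebesgue measurable set with $P\{A\}\le P\{B\}$. Then*

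$$P\{\lambda A+(1-\lambda)B\}\ge T\bigl(\lambda\,\tau(P\{A\})+(1-\lambda)\,\tau(P\{B\})\bigr)\qquad(0<\lambda<1), \tag{4.1}$$

*with inner measure on the left if the sum is not measurable. In particular, (4.1) holds for any two convex sets, so $P$ is gamma concave of order $k$.*

**Remark 1.** Since $T$ is strictly logarithmic concave, $M_\lambda(p,q)>p^\lambda q^{1-\lambda}$ for all distinct $p,q\in(0,1]$. Thus (4.1) is strictly stronger than (1.2).

**Remark 2.** Let the first coordinate have density $\gamma$, and let the others be independent standard normal variables. Then $(S_k)$ holds, and the half-spaces $\{x_1\ge u\}$ and $\{x_1\ge v\}$ give equality in (4.1) for all $u,v\ge0$. So for no $n$, $k$, $\lambda$ and no pair of positive probabilities can the right side be increased.

**Remark 3.** Take $B=\Omega$ and use $1-T(u)\le u^k/\Gamma(k+1)$. For every measurable $A$ of positive measure we obtain

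$$1-P\{\lambda A+(1-\lambda)\Omega\}\le\frac{\lambda^k\,\tau(P\{A\})^k}{\Gamma(k+1)} . \tag{4.2}$$

Logarithmic concavity gives only a bound of order $\lambda$ as $\lambda\to0$.

**Proof of Theorem 3.** We check the hypotheses of Theorem 1 for $f=e^{-V}$ and $H=H_\lambda$. A logarithmic concave density has finite moments of all orders. Property (i) is clear. The mean $M_\lambda$ is smooth in the open square. On the sides $p=0$, $q=0$, $p=1$, $q=1$, the function $H_\lambda$ equals $0$, $0$, $q$, $T(\lambda\tau(p))$ respectively. This gives (ii).

For (iii), let $z=(p,q)$. If $p\ge q$, take $e=(1,1)$; then $H_\lambda(z+te)=q+t$. If $p<q$, then $H_\lambda=M_\lambda$ near $z$. Put $u=\tau(p)$ and $v=\tau(q)$, take $e=-(\gamma(u),\gamma(v))$, and set

$$w(t)=\lambda\,\tau(p-t\gamma(u))+(1-\lambda)\,\tau(q-t\gamma(v)).$$

Since $\gamma'(u)/\gamma(u)=m/u-1$, we find

$$w(0)=\lambda u+(1-\lambda)v,\qquad w'(0)=1,\qquad w''(0)=1-m\Bigl(\frac\lambda u+\frac{1-\lambda}v\Bigr).$$

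It follows that

$$\frac{d^2}{dt^2}T(w(t))\Big|_{t=0}=m\,\gamma(w(0))\Bigl(\frac\lambda u+\frac{1-\lambda}v-\frac1{\lambda u+(1-\lambda)v}\Bigr)\ge0 ,$$

by the convexity of $1/u$. This proves (iii).

Let now $A,B\subset\Omega$ be compact, with $B$ convex and with no condition on their measures. Let $C$ be an open set containing $\lambda A+(1-\lambda)B$. We claim that every needle satisfies

$$\mu\{C\}\ge H_\lambda(\mu\{A\},\mu\{B\}).$$

If $\mu$ is the unit mass at $x$, the right side vanishes unless $x\in A\cap B$, and in that case $x\in C$. Otherwise $\mu$ has density $e^{-V-Q}$ on an entire chord $E\cap\Omega$. Adding $Q$ leaves the third derivative unchanged and does not decrease the second. The finite endpoints of the chord are boundary points of $\Omega$. So $V+Q$ satisfies $(S_k)$ on the chord, and the claim follows from Theorem 2 applied to $A\cap E$ and $B\cap E$.

By Theorem 1 the same inequality holds for $P$. Taking the infimum over $C$, we get

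$$P\{\lambda A+(1-\lambda)B\}\ge H_\lambda(P\{A\},P\{B\}). \tag{4.3}$$

For a general measurable $A$ and convex $B$, approximate $A\cap\Omega$ from within by compact sets and $B\cap\Omega$ by compact convex sets. As $H_\lambda$ is continuous, (4.3) remains valid. When $P\{A\}\le P\{B\}$, it is (4.1). If both sets are convex, this ordering can be arranged by interchanging $(A,\lambda)$ and $(B,1-\lambda)$. ∎

Condition $(S_k)$ is preserved under sums, because $a^{3/2}+b^{3/2}\le(a+b)^{3/2}$ for $a,b\ge0$. This yields a functional form of Theorem 3, analogous to Prékopa's theorem on marginals [20].

**Theorem 4.** *Let $P$ be as in Theorem 3, and let $\phi:R^d\times R^n\to[0,\infty]$ be convex. Then*

$$x\mapsto\tau\Bigl(\int T(\phi(x,y))\,dP(y)\Bigr)$$

*is convex on $R^d$. In particular, $\tau(P\{A+x\})$ is convex in $x$ for every convex set $A$, and $\tau\circ F$ is convex, where $F$ is the distribution function of $P$.*

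**Proof.** The density $e^{-V(y)}\gamma(t)$ on $\Omega\times(0,\infty)$ has the potential $V(y)+t-m\log t+\log\Gamma(k)$, which satisfies $(S_k)$. The integral above is the measure of the convex set $K_x=\{(y,t):t\ge\phi(x,y)\}$ with respect to this density. We have

$$K_{\lambda x+(1-\lambda)x'}\supset\lambda K_x+(1-\lambda)K_{x'},$$

so Theorem 3 gives the first assertion. For the second, let $\phi(x,y)$ be $0$ if $y-x\in A$ and $\infty$ otherwise. For the third, let $A$ be the non-positive orthant. ∎

The next theorem shows that condition (1.3), including its constant, can be recovered from the inequality. The connection between third moments and self-concordance used in its proof also underlies the work of Bubeck and Eldan [4].

**Theorem 5.** *Let $U$ be a $C^3$ function with positive definite Hessian on an open convex set $\Omega$, tending to $+\infty$ at each boundary point. For $a\in\Omega$ and $\beta>0$, let $P_{\beta,a}$ be the probability measure on $\Omega$ with density proportional to $\exp(-\beta[U(x)-\nabla U(a)\cdot x])$. The following are equivalent.*

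(a) *$|D^3U(x)[y,y,y]|\le2(D^2U(x)[y,y])^{3/2}$ for all $x\in\Omega$ and $y\in R^n$.*

(b) *For all $a\in\Omega$ and $\beta>0$, the measure $P_{\beta,a}$ is gamma concave of order $\beta+1$.*

**Proof.** The convex function in brackets has a strict minimum at $a$. It therefore grows at least linearly, and $P_{\beta,a}$ is well defined. Under (a) the potential of $P_{\beta,a}$ satisfies $(S_{\beta+1})$, so (b) follows from Theorem 3.

Assume (b), and fix $a\in\Omega$ and a direction. After an affine change of variables and the subtraction of an affine function, we may suppose that $a=0$, that the direction is the first coordinate vector, and that

$$U(x)=\tfrac12|x|^2+\tfrac16c(x)+o(|x|^3),\qquad c(x)=D^3U(0)[x,x,x].$$

It is enough to prove $-\partial_1^3U(0)\le2$, because the direction may be reversed. Let $X$ have distribution $P_{\beta,0}$, and put $Y=\sqrt\beta X$ and $k=\beta+1$.

The skewness of a random variable is its third central moment divided by the cube of its standard deviation. We use a theorem of van Zwet [21, Theorem 2.2.1]: an increasing convex transformation of a non-degenerate random variable does not decrease its skewness, provided both third moments are finite.

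Applying (b) to half-spaces, we see that $\varphi(t)=\tau(P\{Y_1\ge t\})$ is convex and increasing on the open interval carrying $Y_1$. The variable $\varphi(Y_1)$ has density $\gamma$, whose skewness is $2/\sqrt k$. Hence

$$\operatorname{skew}(Y_1)\le\frac2{\sqrt{\beta+1}} . \tag{4.4}$$

Let $Z$ be a standard normal vector. We claim that for every polynomial $\pi$, as $\beta\to\infty$,

$$\mathsf E\,\pi(Y)=\mathsf E\,\pi(Z)-\frac{\mathsf E\,[\pi(Z)c(Z)]}{6\sqrt\beta}+o(\beta^{-1/2}). \tag{4.5}$$

Choose $\delta,c_0>0$ such that the ball $|x|\le\delta$ lies in $\Omega$ and $|U(x)-\frac12|x|^2|\le c_0|x|^3\le\frac14|x|^2$ on it. For $|y|\le\delta\sqrt\beta$, the function

$$\sqrt\beta\,\bigl(e^{-\beta U(y/\sqrt\beta)}-e^{-|y|^2/2}\bigr)$$

is bounded in absolute value by $c_0|y|^3e^{-|y|^2/4}$, and it converges pointwise to $-\frac16c(y)e^{-|y|^2/2}$. For $|x|\ge\delta$, convexity gives $U(x)\ge\delta|x|/4$, so the remaining region contributes an exponentially small amount. Since $c$ is odd, the normalizing constant has no term of order $\beta^{-1/2}$. Dominated convergence now proves (4.5).

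By (4.5), the variance of $Y_1$ tends to $1$ and its third central moment is

$$\mathsf E(Y_1^3-3Y_1)+o(\beta^{-1/2})=-\frac{\mathsf E\,[(Z_1^3-3Z_1)c(Z)]}{6\sqrt\beta}+o(\beta^{-1/2}).$$

Three integrations by parts give $\mathsf E\,[(Z_1^3-3Z_1)c(Z)]=\partial_1^3c=6\,\partial_1^3U(0)$. Multiplying (4.4) by $\sqrt\beta$ and letting $\beta\to\infty$, we obtain $-\partial_1^3U(0)\le2$. ∎

**5. Examples of gamma concave measures.** For the normal distribution the third derivative of $V$ vanishes, so Theorem 3 applies with every $k$. Let $\Phi$ be the standard normal distribution function. By the central limit theorem, for $0<p,q<1$,

$$M_\lambda(p,q)\to\Phi\bigl(\lambda\Phi^{-1}(p)+(1-\lambda)\Phi^{-1}(q)\bigr)\qquad(k\to\infty).$$

We thus recover Ehrhard's theorem [7], which was not used in the proof.

Next let $S_1(x),\dots,S_l(x)$ be symmetric matrices depending affinely on $x$, and let $Q$ be a convex polynomial of degree at most two. Consider a probability density

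$$f(x)=e^{-Q(x)}\prod_{j=1}^l(\det S_j(x))^{m_j}\qquad(m_j>0) \tag{5.1}$$

on the set where all $S_j(x)$ are positive definite. Along a line, the second and third derivatives of $-\log\det S$ are $\sum s_i^2$ and $-2\sum s_i^3$, where the $s_i$ are the eigenvalues of $S^{-1/2}\dot SS^{-1/2}$. This familiar computation [17] shows that $-\log f$ satisfies $(S_k)$ with $k=1+\min m_j$. The three remaining examples of [19] have the form (5.1). In the table, $X$ is a symmetric $d\times d$ matrix, and the parameters are assumed to be such that $k>1$.

| Distribution | Density, up to a constant | Order $k$ |
|---|---|---|
| Wishart | $(\det X)^{(\nu-d-1)/2}\,e^{-\operatorname{tr}(\Sigma^{-1}X)/2}$ | $(\nu-d+1)/2$ |
| Multivariate beta | $(\det X)^{(\nu_1-d-1)/2}\det(I-X)^{(\nu_2-d-1)/2}$ | $(\min(\nu_1,\nu_2)-d+1)/2$ |
| Dirichlet | $x_1^{\alpha_1-1}\cdots x_n^{\alpha_n-1}(1-\sum x_i)^{\alpha_{n+1}-1}$ | $\min\alpha_i$ |

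None of these distributions is gamma concave of a larger order. In each case the boundary of $\Omega$ has a smooth piece near which $f$ is comparable to the $(k-1)$-th power of the distance to the boundary. To find it, take a point where a factor with the smallest exponent has a simple zero and the other factors do not vanish.

Let $\Omega_t$ be the convex set of points of $\Omega$ at distance at least $t$ from the boundary. Then $1-P\{\Omega_t\}\ge ct^k$ for small $t$, with $c>0$. Moreover $\Omega_{\lambda t}\supset\lambda\Omega_t+(1-\lambda)\Omega$. For a fixed small $t$, gamma concavity of order $k'$ would give $1-P\{\Omega_{\lambda t}\}=O(\lambda^{k'})$, as in (4.2). Hence $k'\le k$.

Theorem 3 also applies to densities with no algebraic structure. If $V\in C^3(R^n)$ satisfies $D^2V[y,y]\ge\alpha|y|^2$ and $|D^3V[y,y,y]|\le L|y|^3$ with $\alpha,L>0$, it applies with $k=1+4\alpha^3/L^2$.

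The posterior distribution in logistic regression with a standard normal prior has

$$V(x)=\tfrac12|x|^2+\sum_i\psi(a_i\cdot x)+\text{const},\qquad\psi(t)=\log(1+e^t).$$

Suppose that $|a_i|\le a$ for all $i$, where $a>0$. Put $s=\sum_i\psi''(a_i\cdot x)(a_i\cdot y)^2$, so that $D^2V[y,y]=|y|^2+s$. From $|\psi'''|\le\psi''$ we get

$$|D^3V[y,y,y]|\le a|y|s\le\frac{2a}{3\sqrt3}\,(|y|^2+s)^{3/2}.$$

This distribution is therefore gamma concave of order $1+27/a^2$, whatever the dimension and the number of observations.

Finally, let $K$ be any convex body. The universal barrier $\log\operatorname{vol}((K-x)^\circ)$, where $^\circ$ denotes the polar body, satisfies $(S_2)$ in the interior of $K$ (see [14], [17]). Hence, for every $k>1$, the density proportional to $\operatorname{vol}((K-x)^\circ)^{1-k}$ is gamma concave of order $k$.

**6. Application to stochastic programming.** Suppose that the distribution of $\xi$ in (1.1) satisfies the conditions of Theorem 3, and that each $g_i$ is jointly concave in its two arguments. Apply Theorem 4 to the function $\phi$ which is $0$ where all $g_i\ge0$ and $\infty$ elsewhere. It shows that $u(x)=\tau(h(x))$ is convex. Thus (1.1) is the convex constraint $u(x)\le\tau(p)$. This says more than the convexity of $-\log h$, and we note two consequences.

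First, let $c(p)$ be the infimum of a convex cost over the points of a convex set which satisfy (1.1). If $x$ and $x'$ are feasible at the levels $p$ and $q$, then $\lambda x+(1-\lambda)x'$ is feasible at the level $M_\lambda(p,q)$. So, when $c(p)$ and $c(q)$ are finite,

$$c(M_\lambda(p,q))\le\lambda c(p)+(1-\lambda)c(q).$$

For the same cost, logarithmic concavity guarantees only the level $p^\lambda q^{1-\lambda}$.

Second, suppose that $0<h(x_0)<p$ and that $h$ is differentiable at $x_0$. Every feasible point satisfies

$$\nabla u(x_0)\cdot(x-x_0)\le\tau(p)-u(x_0). \tag{6.1}$$

Write $-\log h=\chi(u)$, where $\chi=-\log T$. Linearizing the constraint $-\log h\le-\log p$ gives an inequality with the same left side and with right side

$$\frac{\chi(\tau(p))-\chi(u(x_0))}{\chi'(u(x_0))}.$$

Since $\chi$ is increasing and strictly convex, this number is strictly larger than $\tau(p)-u(x_0)$. Hence (6.1) is a strictly deeper cut whenever $\nabla u(x_0)\neq0$.
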